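# Nearly Optimal Greedy Without a Good Inner Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milgrom (2017) measures how close an independence system is to a matroid by its substitutability index, the guarantee of its best inner matroid. We determine what good performance of the greedy algorithm implies about this index. Among systems of rank $R$ on which greedy always obtains a fraction $q\in(0,1)$ of the optimum, the smallest index is exactly $\min\{1,\lceil q/(1-q)\rceil/R\}$. The worst case does not improve if inner matroids are replaced by arbitrary submodular functions or by randomized substitutable choice rules. Furthermore, for every $\varepsilon>0$ there are systems on $n$ elements with $q\ge 1-\varepsilon$ and index $O(1/n)$, the lowest order possible for any independence system.

## 1. Introduction

Let $E$ be a set of $n$ elements. A nonempty family $\mathcal I\subseteq 2^E$ that is closed under taking subsets is an *independence system*, and its members are the *independent* sets. The maximal independent subsets of $F\subseteq E$ are the *bases* of $F$. The system is *normal* if all singletons are independent. We always assume $\mathcal I\ne\{\emptyset\}$.

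By the Rado–Edmonds theorem [7], the greedy algorithm finds a maximum weight basis for all nonnegative weights if and only if $\mathcal I$ is a matroid. Each side of this equivalence has a quantitative version. The *rank quotient* $q(\mathcal I)$ is the worst-case ratio of greedy [12, 13]. Milgrom's *substitutability index* $\rho^M(\mathcal I)$ is the best ratio that can be guaranteed by optimizing over a matroid contained in $\mathcal I$ [15]. Both equal $1$ exactly for matroids.

De Vries and Vohra [5] compared the two and showed that $\rho^M(\mathcal I)>q(\mathcal I)$ can occur. They read Milgrom as offering inner matroids as an explanation of why greedy works well. They also remark, without quantifying it, that greedy can do well when there is no good inner matroid. For $q=1/2$ this is easy to see (Example 3), but the reason disappears as soon as $q>1/2$. What remains is the question whether the Rado–Edmonds theorem is stable: if greedy is always within one percent of the optimum, must the system resemble a matroid at all?

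We show that it need not, and we find the worst case.

- If $q(\mathcal I)\ge k/(k+1)$ and the rank is $R>k$, then discarding all sets with more than $k$ elements leaves an inner matroid with guarantee $k/R$. For all such $k$ and $R$ this is best possible (Theorem 5).
- The value $k/R$ remains the worst case for lotteries over inner matroids, for rescaled matroids not contained in $\mathcal I$, for submodular functions and for substitutable choice rules (Theorem 5). Up to a constant factor it is attained on polynomially many elements (Theorem 8).
- For every fixed $\varepsilon>0$, the smallest index of a system on $n$ elements with $q(\mathcal I)\ge1-\varepsilon$ is of order $1/n$ (Theorem 11).

We also obtain the exact set of possible pairs $(q,\rho^M)$ (Corollary 10). We are not aware of an earlier example in which $q\to1$ while $\rho^M\to0$. Related work is discussed at the end. The next section recalls the two parameters and proves the lower bound.

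## 2. Greedy Algorithm and Inner Matroid

The greedy algorithm scans the elements by non-increasing weight and keeps each one that preserves independence.

**Definition 1.** The *rank* $r(F)$ and the *lower rank* $l(F)$ are the largest and the smallest size of a basis of $F$. The rank of $\mathcal I$ is $r(E)$, and its *rank quotient* is
$$q(\mathcal I)=\min_{F:\,r(F)>0}\frac{l(F)}{r(F)}.$$

**Theorem 1** (Jenkyns [12], Korte and Hausmann [13]). *For all nonnegative weights, greedy obtains at least $q(\mathcal I)$ times the optimum. For suitable $0/1$ weights and tie breaking it obtains exactly this fraction.*

Matroids are the systems with $q=1$. We write $r_{\mathcal M}$ for the rank function of a matroid $\mathcal M$, and use the standard facts on rank, closure and flats from [16].

**Definition 2** (Milgrom [15]). A matroid $\mathcal M\subseteq\mathcal I$ on $E$ is an *inner matroid*. For an *acceptable set* $\mathcal O\subseteq\mathcal I$, which lists the candidates for the optimum, the *substitutability index* is
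$$\rho^M(\mathcal I,\mathcal O)=\max_{\mathcal M\text{ inner}}\ \min_{S\in\mathcal O\setminus\{\emptyset\}}\frac{r_{\mathcal M}(S)}{|S|}.$$
In the zero knowledge case we write $\rho^M(\mathcal I)=\rho^M(\mathcal I,\mathcal I)$.

Clearly $\rho^M(\mathcal I)\le\rho^M(\mathcal I,\mathcal O)$. If $\mathcal I$ is normal and $\mathcal O=\mathcal I$, an inner matroid with a loop has guarantee $0$.

**Lemma 2.** *Let $\mathcal I$ have rank $R$ and let $1\le k\le R$. If $q(\mathcal I)>(k-1)/k$, then $\rho^M(\mathcal I)\ge k/R$. In particular, $\rho^M(\mathcal I)\geq 1/n$ for every $\mathcal I$.*

*Proof.* Let $\mathcal M=\{S\in\mathcal I:|S|\le k\}$, and take $S,S'\in\mathcal M$ with $|S|<|S'|$. If $S$ cannot be augmented from $S'$, then it is a basis of $S\cup S'$ in $\mathcal I$. This gives $q(\mathcal I)\le|S|/|S'|\le(k-1)/k$, a contradiction. So $\mathcal M$ is a matroid, and $r_{\mathcal M}(S)=\min\{k,|S|\}\ge k|S|/R$ for all $S\in\mathcal I$. ∎

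**Example 3.** The stable sets of a path on $n\ge3$ vertices have rank quotient $1/2$. In a loopless inner matroid adjacent vertices are parallel, so the matroid has rank one. Hence $\rho^M=1/\lceil n/2\rceil$.

The example works because two-element circuits fail to be transitive. By the proof of Lemma 2, no failure of the matroid axioms on small sets is available when $q$ is close to $1$.

## 3. Substitutable Rules

One might suspect that inner matroids are too narrow a way to express that the elements are nearly substitutes. We therefore also consider a much weaker requirement.

**Definition 3.** A *substitutable rule* for $\mathcal I$ assigns a real number $x_e(A)$ to each pair $e\in A\subseteq E$ such that, with $x(A)=\sum_{e\in A}x_e(A)$,

- (S1) $x(A)\le r(A)$ for all $A\subseteq E$;
- (S2) $x_e(A)\le x_e(A')$ whenever $e\in A'\subseteq A$.

Let $\sigma(\mathcal I)$ be the supremum, over all such rules, of $\min_{A:\,r(A)>0}x(A)/r(A)$.

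In cost sharing, (S2) is called cross-monotonicity [11].

**Lemma 4.** *For every submodular $f\le r$ with $f(\emptyset)=0$ there is a substitutable rule with $x(A)=f(A)$ for all $A$. In particular, $\rho^M(\mathcal I)\le\sigma(\mathcal I)$.*

*Proof.* Order $E$ and put $x_e(A)=f(\{i\in A:i\le e\})-f(\{i\in A:i<e\})$. The sum telescopes to $f(A)$, and (S2) follows from submodularity. Now take $f=r_{\mathcal M}$ for a best inner matroid. If $S$ is a largest independent subset of $A$, then $f(A)\ge f(S)\ge\rho^M(\mathcal I)\,r(A)$. ∎

*Remark.* An upper bound on $\sigma(\mathcal I)$ limits several other kinds of approximation.

- For a lottery over inner matroids, apply Lemma 4 to the expected rank function.
- For any matroid $\mathcal M$ on $E$ with $a\,r\le r_{\mathcal M}\le b\,r$ and $a,b>0$, the function $r_{\mathcal M}/b$ shows $a/b\le\sigma(\mathcal I)$.
- Let $C$ be a random choice function that selects an independent set $C(A)\subseteq A$ and satisfies the substitutes condition $C(A)\cap A'\subseteq C(A')$ for $A'\subseteq A$. Then $x_e(A)=\Pr[e\in C(A)]$ is a substitutable rule.

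## 4. Worst Case for a Given Rank

**Theorem 5.** *Let $R>k\ge1$ be integers and let $\eta>0$. There is a normal independence system $\mathcal I$ of rank $R$ with*
$$q(\mathcal I)=\frac k{k+1},\qquad \rho^M(\mathcal I)=\frac kR,\qquad \sigma(\mathcal I)\le\frac{k+\eta}R .$$
*Moreover, there is a partition $\mathcal O$ of its ground set into bases such that $\rho^M(\mathcal I,\mathcal O)=k/R$.*

For $0<q<1$, the integer $k=\lceil q/(1-q)\rceil$ satisfies $(k-1)/k<q\le k/(k+1)$. So Theorem 5 and Lemmas 2 and 4 give, over all systems of rank $R$ with $q(\mathcal I)\ge q$,
$$\min\rho^M(\mathcal I)=\inf\sigma(\mathcal I)=\min\Big\{1,\ \frac1R\Big\lceil\frac q{1-q}\Big\rceil\Big\}.$$

We describe the construction with two further positive integer parameters $s$ and $t$, since we use it twice. Let $H$ be a simple bipartite graph with sides $U$ and $W$, in which every vertex of $U$ has degree $R$. The ground set $E$ is the edge set of $H$, and $E_z$ is the set of edges at the vertex $z$. For $J\subseteq U$ and $w\in W$, let $d_J(w)$ be the number of neighbours of $w$ in $J$. Put
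$$X(J)=\{uw\in E:\ w\text{ has a neighbour in }J\setminus\{u\}\},$$
$$\varphi(J)=s|J|-\sum_{w:\,d_J(w)\ge2}\big(k(d_J(w)-1)-1\big).$$
Thus $X(J)$ contains none of $E_w$ if $d_J(w)=0$, all of $E_w$ but the edge to $J$ if $d_J(w)=1$, and all of $E_w$ otherwise. We require:

- (H1) $\varphi(J)\ge2R$ whenever $t<|J|\le2t$;
- (H2) $|E_u\cap X(J)|\le\varphi(J)$ whenever $u\in U$ and $|J|\le2t$.

Let $\mathcal I_H$ consist of the sets $S\subseteq E$ with
$$|S|\le R,\qquad |S\cap E_w|\le k\ \ (w\in W),\qquad |S\cap X(J)|\le\varphi(J)\ \ (J\subseteq U,\ |J|\le2t).$$
By (H2), each $E_u$ with $u\in U$ is independent. So $\mathcal I_H$ is a normal independence system of rank $R$.

Imposing constraints on small unions of sets, discounting their overlaps, and truncating is the method by which Balcan and Harvey [2] construct matroids. What matters here is the edge that $X(J)$ omits. The set $X(\{u\})$ has rank at most $s$ and contains all but one edge of each of $R$ stars $E_w$, yet the $R$ omitted edges form a basis. The next lemma shows that this costs greedy at most one element for every $k$ that it picks.

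**Lemma 6.** *Under (H1) and (H2), $q(\mathcal I_H)\ge k/(k+1)$.*

*Proof.* Let $B$ be a basis of $F\subseteq E$ and let $S\subseteq F$ be independent. We show $|S|\le|B|+|B|/k$. We may assume $|B|<R$.

Put $b_w=|B\cap E_w|$ and call $w\in W$ *full* if $b_w=k$. The number $p$ of full vertices is at most $|B|/k$. The slack
$$\psi(J)=\varphi(J)-|B\cap X(J)|$$
is a nonnegative integer for $|J|\le2t$. Call $J$ *tight* if $|J|\le2t$ and $\psi(J)=0$. By (H1), tight sets have at most $t$ elements. Since $B$ is maximal, every edge of $F\setminus B$ lies in $E_w$ for a full $w$ or in $X(J)$ for a tight $J$.

Let $\beta_{uw}=1$ if $uw\in B$, and $\beta_{uw}=0$ otherwise. For full $w$ define
$$g_w(J)=\begin{cases}0&\text{if }d_J(w)=0,\\ \beta_{uw}&\text{if $u$ is the only neighbour of $w$ in $J$},\\ 1&\text{if }d_J(w)\ge2.\end{cases}$$
The sum $g=\sum_{w\text{ full}}g_w$ is nondecreasing in $J$ and at most $p$.

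**Claim.** *The function $\psi_0=\psi-g$ is submodular on $2^U$.*

We have $\psi(J)=s|J|-\sum_{w\in W}h_w(J)$, where
$$h_w(J)=\begin{cases}0&\text{if }d_J(w)=0,\\ b_w-\beta_{uw}&\text{if $u$ is the only neighbour of $w$ in $J$},\\ b_w+k(d_J(w)-1)-1&\text{if }d_J(w)\ge2.\end{cases}$$
Suppose $w$ is not full, and add a new neighbour of $w$ to $J$. In the three cases, $h_w$ increases by at most $k-1$, by $k-1+\beta_{uw}$, and by $k$. These increments do not decrease as $J$ grows, so $h_w$ is supermodular. If $w$ is full, then $h_w(J)+g_w(J)=k\,d_J(w)$, which is modular. This proves the claim.

**Claim.** *The union $K$ of all tight sets satisfies $|K|\le t$ and $\psi_0(K)\le0$.*

Both properties hold for the empty set. Suppose they hold for $K'$, and let $J$ be tight. Since $g$ is nondecreasing and $\psi(J\cap K')\ge0$,
$$\psi_0(J)=-g(J)\le-g(J\cap K')\le\psi_0(J\cap K').$$
Submodularity now gives $\psi_0(K'\cup J)\le\psi_0(K')\le0$. Hence $\varphi(K'\cup J)\le|B|+p<2R$. As $|K'\cup J|\le2t$, condition (H1) forces $|K'\cup J|\le t$. The claim follows by adding the tight sets one at a time.

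The constraint for $K$ therefore applies to $S$, and
$$|S\cap X(K)|\le\varphi(K)\le|B\cap X(K)|+g(K).\tag{1}$$
It remains to count in the sets $Y_w=E_w\setminus X(K)$. If $w$ is not full, then $F\cap Y_w\subseteq B$, so
$$|S\cap Y_w|\le|B\cap Y_w|.\tag{2}$$
If $w$ is full, then
$$|S\cap Y_w|+g_w(K)\le|B\cap Y_w|+1.\tag{3}$$
Indeed, for $d_K(w)=0$ the left side is at most $k=|B\cap Y_w|$. For $d_K(w)=1$ the set $Y_w$ is a single edge and $g_w(K)=|B\cap Y_w|$. For $d_K(w)\ge2$ the set $Y_w$ is empty.

Adding (1) and all the inequalities (2) and (3) yields $|S|\le|B|+p$. ∎

The upper bound is an averaging argument of the kind that Immorlica, Mahdian and Mirrokni [11] introduced for cost sharing.

**Lemma 7.** *For $u\in U$ let $A_u=X(\{u\})\cup E_u$. Under (H1) and (H2) each $A_u$ has rank $R$, and for every substitutable rule for $\mathcal I_H$ there is a $u$ with*
$$x(A_u)\le s+k|W|/|U|.$$

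*Proof.* The set $A_u$ contains the basis $E_u$, and it contains $E_w$ for every neighbour $w$ of $u$. By (S2) and (S1),
$$x(A_u)\le x\big(X(\{u\})\big)+\sum_{uw\in E_u}x_{uw}(E_w)\le s+\sum_{uw\in E_u}x_{uw}(E_w).$$
Summing over $u$ gives $\sum_u x(A_u)\le s|U|+\sum_w x(E_w)\le s|U|+k|W|$. ∎

*Proof of Theorem 5.* We may assume $\eta<1$. Choose an integer $T\ge kR/\eta$, and put $s=k$ and $t=2RT$.

Regular graphs of every degree $\geq 2$ and arbitrarily large girth exist [9]. Take an $RT$-regular graph of girth greater than $4t+2$ and pass to its bipartite double cover. Split each vertex on one side into $T$ vertices of degree $R$, and each vertex on the other side into $R$ vertices of degree $T$. Neither step lowers the girth. We obtain a graph $H$ with $|W|/|U|=R/T$ in which every cycle has more than $2t+1$ vertices in $U$.

Let $|J|\le2t$ and $W_2=\{w:d_J(w)\ge2\}$. The subgraph induced by $J\cup W_2$ is a forest, say with $c$ components. Counting its edges gives $\sum_{w\in W_2}(d_J(w)-1)=|J|-c$, and so
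$$\varphi(J)=kc+|W_2|.$$
Since $|J|\le c+(T-1)|W_2|\le T\varphi(J)$, condition (H1) holds.

For (H2), consider the edges $uw\in E_u\cap X(J)$. If $u\in J$, their ends $w$ lie in $W_2$, so there are at most $|W_2|$ of them. If $u\notin J$, choose for each such $w$ a neighbour in $J$. The neighbours chosen for different $w$ lie in different components of the forest, since otherwise $H$ has a cycle whose vertices in $U$ all lie in $J\cup\{u\}$. So there are at most $c$ such edges. In both cases (H2) holds.

Let $\mathcal I=\mathcal I_H$ and $\mathcal O=\{E_u:u\in U\}$. Lemma 7 gives $\sigma(\mathcal I)\le(k+\eta)/R$. For an inner matroid $\mathcal M$, Lemmas 4 and 7 give a $u$ with $r_{\mathcal M}(E_u)\le r_{\mathcal M}(A_u)\le k+\eta$, hence $r_{\mathcal M}(E_u)\le k$. Therefore
$$\rho^M(\mathcal I)\le\rho^M(\mathcal I,\mathcal O)\le k/R.$$
By Lemma 6, $q(\mathcal I)\ge k/(k+1)$, so Lemma 2 gives equality throughout. Finally, $q(\mathcal I)>k/(k+1)$ would imply $\rho^M(\mathcal I)\ge(k+1)/R$ by Lemma 2. Hence $q(\mathcal I)=k/(k+1)$. ∎

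The girth makes these systems very large. At the price of a constant factor, polynomial size suffices.

**Theorem 8.** *For all integers $k,R\ge1$ and $\lambda\ge3$ there is a normal independence system of rank $R$ on at most $10R^{4+2/(\lambda-1)}$ elements with*
$$q(\mathcal I)\ge\frac k{k+1}\qquad\text{and}\qquad\sigma(\mathcal I)\le\frac{(3\lambda+1)k}R.$$

*Proof.* Let $m=\lceil9R^{2+2/(\lambda-1)}\rceil$ and $|U|=|W|=Rm$. Divide $W$ into $R$ groups of size $m$. Each $u\in U$ chooses one neighbour in each group, uniformly and independently. Then $|E|=R^2m$.

For $J\subseteq U$ let $\operatorname{ex}(J)=\sum_w\max\{d_J(w)-1,0\}$. If the $Rj$ choices of a set $J$ of size $j$ are revealed in turn, $\operatorname{ex}(J)$ counts those that repeat an earlier one. Each choice does so with conditional probability at most $j/m$. So for $1\le j\le3R$, the probability that some $J$ of size $j$ has $\operatorname{ex}(J)\ge\lambda j$ is at most
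$$\binom{Rm}j\binom{Rj}{\lambda j}\Big(\frac jm\Big)^{\lambda j}\le\Big[eR^2\Big(\frac{Rj}m\Big)^{\lambda-1}\Big]^j\le\Big(\frac e9\Big)^j.$$
These bounds sum to less than $1$. Fix a graph $H$ with $\operatorname{ex}(J)\le\lambda|J|$ for all $|J|\le2R+1$.

Put $s=3\lambda k$ and $t=R$. For $|J|\le2t$ we have $\varphi(J)\ge s|J|-k\operatorname{ex}(J)\ge2\lambda|J|$, which gives (H1). Condition (H2) is trivial for $J=\emptyset$, and otherwise
$$|E_u\cap X(J)|\le\operatorname{ex}(J\cup\{u\})\le\lambda(|J|+1)\le\varphi(J).$$
Now apply Lemmas 6 and 7. ∎

For instance, $\lambda=3$ and $R=k^2$ give systems in which $1-q$ and $\sigma$ are both $O(n^{-1/10})$.

For inner matroids alone there is also an explicit extremal system, whose independence test takes polynomial time. It removes from a linear matroid all sets that contain a translate of one pattern. Matroids on the lattice points of a simplex appear in Ardila and Billey [1], and Sperner's lemma was applied to matroids by Lovász [14].

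**Example 9.** Let $R>k\ge4$ and $N=(k+1)R$. Index coordinates by $0,\dots,k$, write $e_i$ for the unit vectors, and put $p_a(z)=\prod_i(z-i)^{a_i}$ for $a\in\mathbb Z_+^{k+1}$. Let $E$ consist of the $a\in\mathbb Z_+^{k+1}$ with coordinate sum $N$. For $a\in\mathbb Z_+^{k+1}$ with coordinate sum $N-k$, let
$$C_a=\{a+\mathbf 1-e_i:0\le i\le k\}\subseteq E.$$
Call $S\subseteq E$ independent if $|S|\le R$, the polynomials of $S$ are linearly independent over $\mathbb Q$, and $S$ contains no $C_a$. Any $R$ points with distinct $i$-th coordinates are independent, because their polynomials vanish to different orders at $i$ and every $C_a$ repeats a value in each coordinate. We show $q=k/(k+1)$ and $\rho^M=k/R$. By Lemma 2 it suffices to prove $q\ge k/(k+1)$ and $\rho^M\le k/R$.

Let $B$ be a basis of $F$ with $|B|<R$. Call $C_a$ *critical* if $|B\cap C_a|=k$. Suppose two different critical sets share a point $b\in B$. They have the form $\{b+e_i-e_j\}_j$ and $\{b+e_{i'}-e_j\}_j$ with $i\ne i'$. As $k+1\ge5$, there is a $j\notin\{i,i'\}$ such that $b+e_i-e_j$ and $b+e_{i'}-e_j$ both lie in $B$. Their polynomials and $p_b$ are three multiples of $p_{b-e_j}$ by linear factors, so they are dependent, a contradiction. Hence there are at most $|B|/k$ critical sets. Every point of $F$ whose polynomial is outside the span of those of $B$ is the missing point of a critical set. So $r(F)\le|B|+|B|/k$.

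Now let $\mathcal M$ be a loopless inner matroid. The hyperplanes $y_i\in\mathbb Z$ subdivide the simplex $\operatorname{conv}(E)$ into cells. The smallest cell containing $y$ is $\{y':\lfloor y\rfloor\le y'\le\lceil y\rceil,\ \sum_i y'_i=N\}$, and its vertices lie in $E$. Put $a=\lfloor y\rfloor$ and $h=N-\sum_i a_i\le k$. If $h<k$, the polynomials of these vertices are multiples of $p_a$ and span a space of dimension at most $h+1\le k$. If $h=k$, the vertices lie in $C_a$. So the vertex set of every cell has $\mathcal M$-rank between $1$ and $k$.

Take the equivalence relation on cells generated by the nested pairs of equal $\mathcal M$-rank. The cells of one class span the same flat of $\mathcal M$, and their union is connected. Suppose the union of each class avoids some facet $\{y_i=0\}$, and label all cells of the class by one such $i$. This is a Sperner labelling of the barycentric subdivision. Sperner's lemma gives a chain of $k+1$ cells with different labels, hence with different ranks, which is impossible.

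So the union of some class meets every facet. It contains a point with $y_i\ge R$ for some $i$, and by connectedness it meets each of the hyperplanes $y_i=0,\dots,y_i=R-1$. Its cells therefore have vertices on each of these hyperplanes. This gives an independent set of size $R$ and $\mathcal M$-rank at most $k$.

Together with the knapsack examples of [5], Theorem 5 shows that the two parameters are unrelated except at $1$.

**Corollary 10.** *The pairs $(q(\mathcal I),\rho^M(\mathcal I))$ that occur are exactly $(1,1)$ and all pairs of rationals in $(0,1)$.*

*Proof.* Both parameters are rationals in $(0,1]$, and each equals $1$ exactly for matroids. On a direct sum, each is the minimum of its values on the summands. For $q$ this holds because $l$ and $r$ add. For $\rho^M$ it holds because restrictions and direct sums of inner matroids are inner matroids.

Let $a,b\in(0,1)$ be rational. Theorem 5, with $k/R=b$ and $k$ large, gives a system with $\rho^M=b$ and $q\ge a$. Next, following [5], take disjoint sets $K$ and $L$ of sizes $j\ge2$ and $m\geq2$. Let the independent sets be $K$ and all subsets of $K\cup L$ that do not contain $K$. Here $q=j/(j+m-1)$. Removing the single set $K$ leaves a matroid, so $\rho^M\ge(j-1)/j$. Suitable large $j$ and $m$ give $q=a$ and $\rho^M\ge b$. The direct sum of the two systems has the pair $(a,b)$. ∎

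## 5. Worst Case for a Given Ground Set

In Section 4 the rank is much smaller than $n$. This leaves room for a bound such as $\rho^M\ge n^{-1/2}$ when $q$ is close to $1$. We show that nothing of higher order than the trivial $1/n$ holds.

**Theorem 11.** *For every $\varepsilon>0$ there is a constant $C$ such that for every $n$ there is a normal independence system on $n$ elements with $q(\mathcal I)\ge1-\varepsilon$ and $\rho^M(\mathcal I)\le C/n$.*

The elements will be the vertices of a sparse graph. We first construct a matroid of rank linear in $n$ in which balls of radius $D$ have rank at most $2D+1$. We then lower this bound to $2D$. This has little effect on greedy, but it forces every inner matroid to have a flat of bounded rank and linear size.

It suffices to treat large $n$. Fix an integer $D\ge3/(2\varepsilon)$, and put $\chi=(2D)^D3^{D+1}$ and $d=4\chi^2$. For $\eta\ge0$ let
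$$\theta=\frac{d-1-\eta}{1+\eta},\qquad c=1-(d-2)\sum_{j=1}^{3D}\theta^{-j}.$$
At $\eta=0$ we have $c=(d-1)^{-3D}$. So we can fix $\eta\in(0,1/2)$ with $0<c<1$.

The following lemma is a version for regular graphs of a classical construction of Erdős [8].

**Lemma 12.** *There is an $\alpha>0$ such that for all large $n$ some $d$-regular graph $G$ on $n$ vertices has these properties:*

- *(G1) its girth exceeds $24D$;*
- *(G2) its chromatic number exceeds $\chi$;*
- *(G3) every set $X$ of at most $\alpha n$ vertices spans at most $(1+\eta)|X|$ edges.*

*Proof.* Give each vertex $d$ half-edges and pair all half-edges uniformly at random. For fixed $d$ and $D$, the probability of having no cycle of length at most $24D$, including loops and double edges, tends to a positive limit [3]. It suffices to show that (G2) and (G3) fail with probability $o(1)$. For a fixed set $X$ of $j$ vertices, reveal the partners of its half-edges one at a time.

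Let $j\ge n/\chi$. As long as no edge inside $X$ has appeared, each of the first $jd/2$ steps creates one with probability at least $j/(2n)$. So $X$ is stable with probability at most $\exp(-j^2d/(4n))\le e^{-n}$. There are at most $2^n$ such sets, which gives (G2).

Let $j\le n/4$. Each of the at most $dj$ steps creates an edge inside $X$ with probability at most $2j/n$. So for $\alpha\le1/4$, (G3) fails with probability at most
$$\sum_{1\le j\le\alpha n}\binom nj2^{dj}\Big(\frac{2j}n\Big)^{(1+\eta)j}\le\sum_{1\le j\le\alpha n}\Big[e\,2^{d+2}\Big(\frac jn\Big)^\eta\Big]^j.$$
Choose $\alpha$ so that $e\,2^{d+2}\alpha^\eta\le1/2$. The $j$-th term is then at most $2^{-j}$, and it tends to $0$ for fixed $j$. Hence the sum tends to $0$. ∎

Let $E$ be the vertex set of $G$. Write $N^j(Y)$ for the set of vertices at distance at most $j$ from a vertex or set $Y$. By (G1), every ball of radius at most $6D$ induces a tree whose distances agree with those of $G$. For $X\subseteq E$ put
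$$X^{(j)}=\{u:N^j(u)\subseteq X\},\qquad\delta(X)=|X|-(d-2)\sum_{j=1}^{3D}|X^{(j)}|.$$
The indicator of $N^j(u)\subseteq X$ is supermodular in $X$, so $\delta$ is submodular. With $m=\lfloor c\alpha n/2\rfloor$, and again truncating as in [2], let
$$\mathcal N=\{S\subseteq E:\ |S|\le m,\ \ |S\cap X|\le\delta(X)\text{ for all $X$ with }|X|\le\alpha n\}.$$

**Lemma 13.** *For large $n$, $\mathcal N$ is a matroid with the following properties.*

*(a) $r_{\mathcal N}(F)\ge\min\{m,c|F|\}$ for all $F\subseteq E$.*

*(b) $r_{\mathcal N}(Z)\le\operatorname{diam}(Z)+1$ for all nonempty $Z\subseteq E$ of diameter at most $6D$ in $G$.*

*Proof.* Suppose $|N^1(Y)|\le\alpha n$. By (G3), at least $(d-1-\eta)|Y|$ edges meet $Y$. They all lie inside $N^1(Y)$, so (G3) gives $|N^1(Y)|\ge\theta|Y|$. Since $N^1(X^{(j)})\subseteq X^{(j-1)}$, every $X$ with $|X|\le\alpha n$ satisfies $|X^{(j)}|\le\theta^{-j}|X|$. Hence
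$$\delta(X)\ge c|X|\qquad\text{for }|X|\le\alpha n.\tag{4}$$
In particular, $\mathcal N$ is an independence system.

Let $B$ be a basis of $F$ in $\mathcal N$ with $|B|<m$. Call $X$ *tight* if $|X|\le\alpha n$ and $|B\cap X|=\delta(X)$. By (4), tight sets have at most $\alpha n/2$ elements. The constraints therefore apply to the union and the intersection of two tight sets, and submodularity shows that both are tight. Let $X$ be the largest tight set. Maximality of $B$ gives $F\subseteq B\cup X$. So every $S\in\mathcal N$ with $S\subseteq F$ has
$$|S|\le\delta(X)+|B\setminus X|=|B|.$$
Thus all bases of $F$ have the same size, and $\mathcal N$ is a matroid. Also $c|F|\le\delta(X)+|B\setminus X|=|B|$ by (4), which proves (a).

For (b), put $\ell=\operatorname{diam}(Z)$ and $h=\lfloor\ell/2\rfloor$. Take a shortest path between two vertices of $Z$ at distance $\ell$, and let $Y_0$ consist of its one or two middle vertices. Then $|Y_0|+2h=\ell+1$. The sets $Y_i=N^i(Y_0)$ with $i\le h$ induce trees, and $Z\subseteq Y_h$. For $i<h$, counting the edges that leave $Y_i$ gives $|Y_{i+1}|-|Y_i|=(d-2)|Y_i|+2$. Since $Y_h^{(j)}\supseteq Y_{h-j}$ for $j\le h$,
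$$\delta(Y_h)\le|Y_h|-(d-2)\sum_{i<h}|Y_i|=|Y_0|+2h=\ell+1.$$
For large $n$ we have $|Y_h|\le\alpha n$, so the constraint for $Y_h$ gives (b). ∎

*Proof of Theorem 11.* Let
$$\mathcal I=\{S\in\mathcal N:\ |S\cap N^D(u)|\le2D\text{ for all }u\in E\}.$$
This system is normal by Lemma 13(a).

**Claim.** *If $B$ is a basis of $F$ in $\mathcal I$, then $r_{\mathcal N}(F)\le(1+\frac3{2D})|B|$. Hence $q(\mathcal I)\ge1-\varepsilon$.*

Call a ball of radius $D$ *full* if it contains $2D$ elements of $B$. Every element of $F$ lies in the $\mathcal N$-closure of $B$ or in a full ball. Fix a full ball $Q=N^D(u)$, and let $Z\subseteq N^{3D}(u)$ be the union of the full balls that meet $Q$. We show
$$|B\cap Z|\ge\operatorname{diam}(Z)-2.\tag{5}$$

Let $y,z$ both lie in two of these balls, with centres $w,w'$. The four-point condition for trees gives
$$\operatorname{dist}(y,z)+\operatorname{dist}(w,w')\le\max\{\operatorname{dist}(y,w)+\operatorname{dist}(z,w'),\ \operatorname{dist}(y,w')+\operatorname{dist}(z,w)\}\le2D.$$
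By Lemma 13(b), two such balls that intersect therefore share at most $2D+1-\operatorname{dist}(w,w')$ elements of $B$.

Take two vertices of $Z$ at maximum distance. They lie in full balls $Q'=N^D(u')$ and $Q''=N^D(u'')$ that meet $Q$, and $\operatorname{diam}(Z)\le2D+\operatorname{dist}(u',u'')$. If $Q'$ meets $Q''$, then
$$|B\cap(Q'\cup Q'')|\ge2D-1+\operatorname{dist}(u',u'').$$
Otherwise
$$|B\cap(Q\cup Q'\cup Q'')|\ge2D-2+\operatorname{dist}(u,u')+\operatorname{dist}(u,u'').$$
In both cases (5) follows. By (5), Lemma 13(b) and submodularity,
$$r_{\mathcal N}(B\cup Z)\le|B|+r_{\mathcal N}(Z)-|B\cap Z|\le|B|+3.$$

Now let $Q$ range over a maximal family of pairwise disjoint full balls. This family has at most $|B|/(2D)$ members, and the corresponding sets $Z$ cover all full balls. By submodularity each $Z$ adds at most $3$ to the rank, which proves the claim.

**Claim.** *Every loopless inner matroid $\mathcal M$ of $\mathcal I$ has a flat of rank at most $2D$ with more than $\alpha n$ elements.*

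For $0\le j\le D$, let $P_j(u)$ be the $\mathcal M$-closure of $N^j(u)$, and let $a_j(u)$ be its rank. Then $1=a_0(u)\le\dots\le a_D(u)\le2D$. Call $(a_1(u),\dots,a_D(u))$ the *type* of $u$.

Let $u,w$ be adjacent vertices of the same type, and write $a_j$ for their common ranks. Suppose that $P_j(u)\ne P_j(w)$ for all $0\le j\le D$. For $j<D$, the set $N^j(u)\cup N^j(w)$ spans two different flats of rank $a_j$. It also lies in $P_{j+1}(u)$ and $P_{j+1}(w)$, which are different flats of rank $a_{j+1}$. Its rank is therefore strictly between $a_j$ and $a_{j+1}$. Thus $a_{j+1}\ge a_j+2$, and $a_D\ge2D+1$, a contradiction. So $P_j(u)=P_j(w)$ for some $j$.

Suppose the claim fails. For each $j$, partition the vertices $u$ according to the flat $P_j(u)$. As $u\in P_j(u)$, each part has at most $\alpha n$ vertices. By (G3), every nonempty subgraph of a part has a vertex of degree at most two, so the part can be properly coloured with three colours. Let $\kappa_j(u)$ be the colour of $u$ in its part. By the previous paragraph, the type of $u$ together with $\kappa_0(u),\dots,\kappa_D(u)$ defines a proper colouring of $G$. It uses at most $(2D)^D3^{D+1}=\chi$ colours, contrary to (G2). This proves the claim.

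By Lemma 13(a), the flat in the claim contains a member of $\mathcal N$ of size $m$. A ball of radius $2D$ has at most $d^{2D+1}$ vertices, so this member has a subset $S$ of at least $m/d^{2D+1}$ vertices at pairwise distances greater than $2D$. Then $S\in\mathcal I$ and $r_{\mathcal M}(S)\le2D$. Therefore
$$\rho^M(\mathcal I)\le\frac{2D\,d^{2D+1}}{\lfloor c\alpha n/2\rfloor},$$
where $D,d,c,\alpha$ depend only on $\varepsilon$. ∎

## 6. Discussion

A good inner matroid certifies that greedy performs well when it is run on that matroid. Our results show that there is no converse beyond Lemma 2. Greedy may obtain 99 percent of the optimum for all weights, while every inner matroid retains at most 99 elements of some arbitrarily large basis. This persists when the optimum is known to belong to a given list of disjoint bases. These are worst-case statements, and they leave open whether the systems in a particular application have good inner matroids.

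There are two different obstructions. In Theorem 5 the rank function is far from every submodular function. In Theorem 11 the first claim gives $r\le r_{\mathcal N}\le(1+\varepsilon)r$, so there is an excellent *outer* matroid and $\sigma\ge1-\varepsilon$. In that case the loss of order $n$ comes entirely from requiring a single matroid inside $\mathcal I$.

Other stability questions for substitutes have been studied. Dobzinski, Feige, Feldman and Paes Leme [6] bound how well submodular functions can be approximated by gross substitutes valuations. Chierichetti, Dasgupta and Kumar [4] ask how far a function can be from submodular if it satisfies the submodular inequalities up to an additive error. The lower bounds of [11] concern cost functions such as vertex cover and set cover. None of these works assumes that greedy is nearly optimal on an underlying independence system.

One quantity remains undetermined: the smallest $\sigma$ as a function of $n$. For normal systems $\sigma\ge n^{-1/2}$, by the ellipsoid argument of Goemans, Harvey, Iwata and Mirrokni [10]. Indeed, the convex hull of all signed incidence vectors of independent sets has an axis-parallel John ellipsoid, whose support function gives a submodular $f(A)=(\sum_{e\in A}w_e)^{1/2}$ with $f\le r\le\sqrt n\,f$. So Theorem 11 cannot extend to $\sigma$. By Theorem 8, for each fixed $q<1$ the worst-case exponent of $1/n$ lies between $1/4$ and $1/2$.
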